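# NORMAL MEASUREMENT ERROR OF UNKNOWN VARIANCE: MINIMAX RATES FOR LOW-DIMENSIONAL SIGNALS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We observe $n$ copies of a bounded random vector in $\mathbb R^d$, contaminated by isotropic normal error whose variance is unknown but bounded. The signal has fixed intrinsic dimension $s$: either its support satisfies a covering condition with exponent $s\ge1$, or it lies in a Hölder-$\beta$ image of a $k$-dimensional cube and $s=k/\beta$. If $\ln d/\ln\ln n\to\infty$ and $\ln d=o(\ln n)$, the minimax error in estimating the variance is $\exp\{-(1+o(1))(\ln n\,\ln d/s)^{1/2}\}$. We also find the leading constant of the exponent when $d\to\infty$ more slowly, outside the window $d^2\asymp\ln n$. A polynomial rate is possible if and only if $d$ grows at least like a power of $n$. For fixed $d$, under the covering condition with $1\le s\le d$, the minimax rate is $(\ln\ln n/\ln n)^{2d/s-1}$. In that setting the signal distribution can be estimated in Wasserstein distance at the known-variance rate if and only if $s\le 2d/3$. The estimators do not use $s$, $k$ or $\beta$.

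*Key words and phrases:* Deconvolution, intrinsic dimension, manifold hypothesis, minimax rates, moment matrices, noise level.

## 1. Introduction

Consider the deconvolution model
$$Y_j=X_j+\sigma Z_j,\qquad j=1,\dots,n,$$
in $\mathbb R^d$. The $X_j$ have an unknown distribution $\mu$, the $Z_j$ are standard normal, and all these vectors are independent. Of the variance we know only that $\sigma^2\in(0,1]$. There are no replicates and no direct observations of the error, so any information on $\sigma^2$ must come from a restriction on $\mu$.

On the real line, Butucea and Matias (2005) and Meister (2006) bound the Fourier transform of the signal from below; see also Matias (2002). For ordinary smooth signals this determines $\sigma^2$ to within order $1/\ln n$. Both papers find that ignorance of $\sigma^2$ slows density estimation only beyond a certain smoothness. Schwarz and Van Bellegem (2010) obtain consistency from a gap in the support. For bounded signals the optimal error for $\sigma^2$ is of order $\ln\ln n/\ln n$ (Kotekal (2024); Nguyen, Le, Bariletto and Ho (2026)). Faster rates are known when $\mu$ has an isolated atom (Nguyen et al. (2026)) or boundedly many atoms (Wu and Yang (2020); Doss, Wu, Yang and Zhou (2023); Bui (2026)).

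For multivariate data the customary restriction is geometric: the signal has low intrinsic dimension. Genovese, Perone-Pacifico, Verdinelli and Wasserman (2012) study this setting with a known error law. Gassiat, Le Corff and Lehéricy (2022) and Capitao-Miniconi, Gassiat and Lehéricy (2023) allow an unknown error law, under a dependence condition on the signal, and obtain logarithmic rates in fixed dimension. Kadkhodaie, Pooladian, Chewi and Simoncelli (2026) and Shen (2026) estimate the noise level from a single observation when $d$ is large. To our knowledge, it has not been determined how well $n$ noisy observations of a low-dimensional signal reveal $\sigma^2$.

We study this question for two classes. Fix $R\ge1$. For $s\ge1$, let
$$\mathcal F(s)=\Big\{\mu:\ \operatorname{supp}\mu\subseteq\{|x|\le R\},\ \text{and for each } N\ge1,\ N \text{ closed balls of radius } RN^{-1/s} \text{ cover } \operatorname{supp}\mu\Big\}.\tag{1}$$
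For $k\in\mathbb N$ and $\beta>0$, let $\mathcal H(k,\beta)$ consist of the laws of $g(U)$, where $U$ is any random vector in $[0,1]^k$ and $g:[0,1]^k\to\mathbb R^d$ satisfies
$$|g|\le R,\qquad |g(u')-T_u(u')|\le R|u'-u|^\beta\quad\text{for all }u,u',\tag{2}$$
with polynomial maps $T_u$ of degree less than $\beta$. For this class we put $s=k/\beta$. The subclass in which $U$ has a density with values in $[1/2,3/2]$ is denoted by $\mathcal H_0(k,\beta)$. For any of these classes $\mathcal C$, the minimax risk is
$$r_{n,d}=\inf_{\hat v}\ \sup_{\mu\in\mathcal C,\ \sigma^2\in(0,1]}\mathrm E|\hat v-\sigma^2|.$$

We show that $r_{n,d}$ is governed by the balance between
$$\binom{d+m}{m}^{-2/s}\qquad\text{and}\qquad n^{-1/(2m)}$$
as the integer $m$ varies. The first quantity measures how closely the zero set of a polynomial of degree $m$ can follow the support. The second is the cost of using moments of order $2m$. Each additional coordinate supplies more polynomials, so the problem becomes easier as $d$ grows.

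## 2. Estimation and Rates

Let $\Pi_m$ be the space of real polynomials on $\mathbb R^d$ of degree at most $m$, and let $N_m=\binom{d+m}{m}$ be its dimension. We write $A(q)=\int q\,dA$. For real $t$, the operator $P_t=\exp(t\Delta/2)$ acts on polynomials through a finite series. It satisfies $P_tP_{t'}=P_{t+t'}$, and $P_tq(x)=\mathrm Eq(x+\sqrt tZ)$ for $t\ge0$.

For a probability measure $A$ with finite moments, define
$$v_m(A)=\max\big\{v\in[0,1]:\ A\big(P_{-v}(p^2)\big)\ge0\ \text{ for all }p\in\Pi_m\big\}.$$
This is the largest variance that can be removed while the moment matrix stays positive semidefinite. The device is due to Lindsay (1989) for univariate finite mixtures. It is also used for data lying exactly on an algebraic hypersurface; see Usevich and Markovsky (2016). With $A_n$ the empirical measure of the data, our estimator is
$$\hat\sigma^2=\min\Big\{1,\ \min_{1\le m\le\ln n}\big(v_m(A_n)+\lambda_m\big)\Big\},\qquad \lambda_m=d^2(\ln n)^5n^{-1/(2m)}.\tag{3}$$
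Its bias is controlled by the *algebraic width*
$$w_m(\mu)=\inf_{q\in\Pi_m\setminus\{0\}}\ \sup_{x\in\operatorname{supp}\mu}\operatorname{dist}\big(x,\{y\in\mathbb R^d:q(y)=0\}\big).$$

In the next two lemmas, $\mu$ is any law on $\{|x|\le R\}$ and $\zeta_m(A)=\max_{|\alpha|\le2m}|A(x^\alpha)-\mathrm EY_1^\alpha|$. The constants $C_0$ and $C_1$ are absolute.

**Lemma 1.** *With $\tau=C_0R^2dm^2\zeta_m(A)^{1/m}$,*
$$-\tau\le v_m(A)-\sigma^2\le4m\,w_m(\mu)^2+\tau .$$

**Lemma 2.** *For $n\ge8$ and $1\le m\le\ln n$, with probability at least $1-1/n$,*
$$\zeta_m(A_n)^{1/m}\le C_1R^2d(\ln n)^{5/2}n^{-1/(2m)}.$$

**Lemma 3.** *We have $w_m(\mu)\le2RN_m^{-1/s}$ on $\mathcal F(s)$, and $w_m(\mu)\le C(k,\beta)Rm^\beta N_m^{-1/s}$ on $\mathcal H(k,\beta)$.*

The lower bounds use a standard moment matching inequality (compare Wu and Yang (2020)).

**Lemma 4.** *Let the random vectors $\xi,\xi'$ have the same moments of all orders less than $M$. Suppose that $\mathrm E|\xi|^j$ and $\mathrm E|\xi'|^j$ are at most $(\omega^2j)^{j/2}$ for all $j\ge M$, where $0<\omega\le1/4$. Let $\sigma^2\in[1/2,1]$, and let $h,h'$ be the densities of $\xi+\sigma Z$ and $\xi'+\sigma Z$. Then*
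$$\|h-h'\|_{L_1}^2\le7(6\omega^2)^M.$$
*If also $\mathrm E\xi=0$ and $\mathrm E|\xi|^2\le1$, then $\chi^2:=\int(h-h')^2/h\le20(6\omega^2)^M$.*

In high dimension we must match moments up to order $2m+1$ with a support whose complexity is only about $N_m$. This can be far smaller than the number of moments to be matched. The following construction achieves it.

**Lemma 5.** *Let $k,d,m\ge1$, put $\kappa=dm\,e^{\min(d,m)}$, and let $V$ be uniform on $[0,1]^k$. There is a smooth map $G:\mathbb R^k\to\mathbb R^d$, of period one in each variable, with $|G|\le1$ and $\mathrm EG(V)=0$, such that*
$$|\partial^\gamma G|\le C_\gamma\big(\kappa^{C_2}N_m^{1/k}\big)^{|\gamma|}\quad\text{for all multi-indices }\gamma,\tag{4}$$
$$\big|\mathrm E(\Delta^jq)(G(V))\big|\le\kappa^{C_2j}\,\mathrm E|q(G(V))|\quad\text{for all }j\ge1,\ q\in\Pi_{2m+1}.\tag{5}$$
*Here $C_2\ge1$ depends only on $k$, and $C_\gamma$ only on $k$ and $\gamma$.*

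Our first theorem holds for every bounded signal.

**Theorem 1.** *For $n\ge n_0(R)$, every $d$, every $\mu$ on $\{|x|\le R\}$ and every $\sigma^2\in(0,1]$,*
$$\mathrm E|\hat\sigma^2-\sigma^2|\le\min_{1\le m\le\ln n}\big\{4m\,w_m(\mu)^2+3\lambda_m\big\}.$$

We next fix the dimension. Put $m_n=\ln n/\ln\ln n$, and let $W_1$ be the Wasserstein distance of order one.

**Theorem 2.** *Fix $d$ and $1\le s\le d$. On $\mathcal F(s)$ we have $r_{n,d}\asymp m_n^{1-2d/s}$, and (3) attains this rate.*

**Theorem 3.** *Fix $d$ and $1\le s\le d$. Then*
$$\inf_{\hat\mu}\ \sup_{\mu\in\mathcal F(s),\ \sigma^2\in(0,1]}\mathrm EW_1(\hat\mu,\mu)\asymp\begin{cases}m_n^{-1},&s\le2d/3,\\ m_n^{1/2-d/s},&s>2d/3,\end{cases}$$
*and an estimator that does not use $s$ attains these rates. If $\hat\mu$ may depend on $\sigma^2$, the rate is $m_n^{-1}$ in both cases.*

The endpoint $s=d=1$ agrees with the known rates of Wu and Yang (2020), Kotekal (2024) and Nguyen et al. (2026). The threshold $s=2d/3$ is a geometric counterpart of the smoothness threshold $5/2$ in Meister (2006).

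The main result lets the dimension grow.

**Theorem 4.** *Let $\mathcal C$ be $\mathcal H(k,\beta)$ or $\mathcal H_0(k,\beta)$ with $d\ge2k$, or $\mathcal F(s)$ with $d\ge2$. Let $\bar r_{n,d}$ be the maximal risk of (3). There are $C$ and $n_0$, depending only on $R$ and on $(k,\beta)$ or $s$, such that for $n\ge n_0$ and $1\le m\le\ln n$,*
$$\frac{\min\{N_m^{-2/s},\,n^{-1/(2m)}\}}{(d\ln n)^Ce^{C\min(d,m)}}\le r_{n,d}\le\bar r_{n,d}\le(d\ln n)^C\max\{N_m^{-2/s},\,n^{-1/(2m)}\}.\tag{6}$$
*Consequently, if $d=d_n\to\infty$, both $\ln(1/r_{n,d})$ and $\ln(1/\bar r_{n,d})$ behave as follows.*

| | Dimension | Logarithm of the inverse risk |
|---|---|---|
| (a) | $d^2=o(\ln n)$ | $(1+o(1))\,\dfrac{2d}{s}\ln\dfrac{\ln n}{d^2}$ |
| (b) | $d^2\asymp\ln n$ | $\asymp(\ln n)^{1/2}$ |
| (c) | $d^2/\ln n\to\infty$, $\ln d=o(\ln n)$ | $(1+o(1))\Big(\dfrac{\ln n}{2s}\ln\dfrac{d^2}{\ln n}\Big)^{1/2}$ |
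| (d) | $d=\lfloor n^a\rfloor$, $a\in(0,1]$ fixed | $\big((a/s)^{1/2}+O(a)+o(1)\big)\ln n$ |

*The constant in $O(a)$ does not depend on $a$. Moreover, $r_{n,d_n}=O(n^{-c})$ for some $c>0$ if and only if $\liminf\ln d_n/\ln n>0$.*

When $\ln d/\ln\ln n\to\infty$, row (c) reads
$$r_{n,d}=\exp\Big\{-(1+o(1))\sqrt{\ln n\,\ln d/s}\Big\}.$$
In rows (a)–(c) the risk is eventually smaller than every power of $1/(d\ln n)$, and larger than every power of $1/n$.

The lower bound in (6) does not depend on irregular supports. Its two hypotheses use the same map $g$, so the bound persists when $g$ is known. For $\beta\ge2$, their common support is an embedded torus with reach bounded below, and both signal densities on it are bounded away from zero and infinity.

We do not determine the constant in row (b), the exact exponent in row (d), or the exact rate on $\mathcal H(k,\beta)$ for fixed $d$.

## 3. Proofs

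We write $|\nabla^jq|^2=\sum_{i_1,\dots,i_j}(\partial_{i_1}\cdots\partial_{i_j}q)^2$. The norm $\|q\|$ is the sum of the absolute values of the coefficients of $q$; it is submultiplicative.

All lower bounds use Le Cam's inequality. If two parameters are at distance $\ell$ and the corresponding laws of the sample are within total variation $1/2$, then the minimax risk is at least $\ell/4$. By Pinsker's inequality, that total variation is at most $(n\chi^2/2)^{1/2}$, where $\chi^2$ refers to one observation.

**Proof of Lemma 1.** We begin with three facts. First, $\Delta(p^2)$ is the restriction of $(\Delta_x+\Delta_y+2\nabla_x\cdot\nabla_y)p(x)p(y)$ to $y=x$, and likewise for powers of $\Delta$. Exponentiating gives the classical identity
$$P_t(p^2)=\sum_{j\ge0}\frac{t^j}{j!}|\nabla^jP_tp|^2.\tag{7}$$

Second, for $|t|\le1$ and $|\alpha|\le2m$,
$$\|P_tx^\alpha\|\le\prod_i\mathrm E(1+|Z^{(i)}|)^{\alpha_i}\le(1+\sqrt{2m})^{2m}\le(6m)^m.$$
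Define the linear functional $\tilde\mu=A\circ P_{-\sigma^2}$, and put $\eta=(6m)^m\zeta_m(A)$. Since $\mathrm E(P_{-\sigma^2}q)(Y_1)=\mu(q)$,
$$|\tilde\mu(q)-\mu(q)|\le\eta\|q\|,\qquad q\in\Pi_{2m}.\tag{8}$$

Third, let $q\in\Pi_m$ with $\|q\|=1$, and put $b_j=\mu(|\nabla^jq|^2)^{1/2}$ and $K=4R^2d$. The norms of the $j$th order partial derivatives sum to at most $m^j$, so $\big\||\nabla^jq|^2\big\|\le m^{2j}$. Expand $q$ about a point $x\in\operatorname{supp}\mu$ and take coefficient norms. Each factor $y_i-x_i$ has norm at most $2R$. Applying the Cauchy–Schwarz inequality to the $d^j$ terms of order $j$ and integrating in $x$ yields
$$1\le\sum_{j=0}^m\frac{K^{j/2}b_j}{j!}.\tag{9}$$

*Upper inequality.* Suppose $\delta=v_m(A)-\sigma^2>4mw_m(\mu)^2$. Then $0<\delta\le1$, and $\Lambda=\tilde\mu\circ P_{-\delta}$ is nonnegative on squares of elements of $\Pi_m$. For $q\in\Pi_m$, the numbers $c_i=\delta^i\Lambda(|\nabla^iP_\delta q|^2)/i!$ are therefore nonnegative, and they vanish for $i>m$. Applying (7) to $q$ and to its derivatives gives a Bernstein inequality:
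$$\tilde\mu(|\nabla^jq|^2)=\delta^{-j}\sum_{i=j}^m\frac{i!}{(i-j)!}c_i\le\Big(\frac m\delta\Big)^j\sum_{i=0}^mc_i=\Big(\frac m\delta\Big)^j\tilde\mu(q^2).$$
If $\|q\|=1$, then (8) gives $b_j^2\le(m/\delta)^j(b_0^2+\eta)+\eta m^{2j}$. Hence
$$b_j\le(m/\delta)^{j/2}b_0+\sqrt{2\eta}\,(m^2/\delta)^{j/2}.\tag{10}$$

Put $\varepsilon=\frac12(\delta/m)^{1/2}>w_m(\mu)$. Choose $q\in\Pi_m$ with $\|q\|=1$ that has a zero within distance $\varepsilon$ of every $x\in\operatorname{supp}\mu$. Taylor's formula at $x$ gives $|q(x)|\le\sum_{j\ge1}\varepsilon^j|\nabla^jq(x)|/j!$. By Minkowski's inequality and (10),
$$b_0\le(e^{1/2}-1)b_0+\sqrt{2\eta}\,e^{\sqrt m/2}.$$
So $b_0\le3\sqrt{2\eta}\,e^m$, and then $b_j\le4\sqrt{2\eta}\,e^m(m^2/\delta)^{j/2}$ for all $j$. Now (9) gives $1\le4\sqrt{2\eta}\,e^{2m}(K/\delta)^{m/2}$, whence $\delta\le32e^4K\eta^{1/m}$.

*Lower inequality.* Take any $\delta\in(0,\sigma^2]$ with $\delta\ge e^2mK\eta^{1/m}$; if there is none, the claim follows from $v_m(A)\ge0$. Let $p\in\Pi_m\setminus\{0\}$ be scaled so that $q=P_\delta p$ has norm one. By (9) and the Cauchy–Schwarz inequality,
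$$1\le e(K/\delta)^m\sum_{j=0}^m\frac{\delta^jb_j^2}{j!}.$$
Thus (7) and (8) give
$$A\big(P_{\delta-\sigma^2}(p^2)\big)=\sum_{j=0}^m\frac{\delta^j}{j!}\tilde\mu(|\nabla^jq|^2)\ge e^{-1}(\delta/K)^m-\eta(em)^m\ge0.$$
Hence $v_m(A)\ge\sigma^2-\delta$. Since $\eta^{1/m}=6m\zeta_m(A)^{1/m}$, both inequalities follow. ∎

**Proof of Lemma 2.** Put $p=\ln n\ge2$. For $|\alpha|\le2m$, Hölder's inequality gives
$$\|Y_1^\alpha\|_{L_p}\le(R+\sqrt{2mp})^{2m}\le(3Rp)^{2m}.$$
Symmetrization and the inequalities of Khintchine and Minkowski give
$$\|A_n(x^\alpha)-\mathrm EY_1^\alpha\|_{L_p}\le2(p/n)^{1/2}\|Y_1^\alpha\|_{L_p}.$$
There are at most $(2d)^{2m}$ indices $\alpha$, so $\|\zeta_m(A_n)\|_{L_p}\le2(p/n)^{1/2}(18dR^2p^2)^m$. By Markov's inequality, $\zeta_m(A_n)$ exceeds $e$ times this bound with probability at most $e^{-p}=1/n$. ∎

**Proof of Lemma 3.** On $\mathcal F(s)$, cover the support by $N_m-1\ge N_m/2$ balls as in (1). Some nonzero $q\in\Pi_m$ vanishes at all their centres.

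On $\mathcal H(k,\beta)$, put $t=N_m^{1/k}/(\beta m+1)$. If $t\le1$, use $w_m(\mu)\le R$, which follows by taking $q=x_1$. Otherwise put $J=\lceil t\rceil-1\ge t/2$ and divide $[0,1]^k$ into $J^k$ equal cubes. For each centre $u$, the requirement $q\circ T_u\equiv0$ imposes at most $(\beta m+1)^k$ linear conditions on $q\in\Pi_m$. There are fewer than $N_m$ conditions in all, so a nonzero solution exists. By (2), $w_m(\mu)\le R(\sqrt k/J)^\beta$. ∎

**Proof of Lemma 4.** Let $\phi$ be the density of $\sigma Z$. For independent $\xi,\xi'$ we have $\int hh'/\phi=\mathrm E\exp(\xi\cdot\xi'/\sigma^2)$, and similarly for $h^2$ and $h'^2$. The moment bounds justify expanding the exponentials, which gives
$$\int\frac{(h-h')^2}{\phi}=\sum_{j\ge M}\frac{|\mathrm E\xi^{\otimes j}-\mathrm E\xi'^{\otimes j}|^2}{j!\,\sigma^{2j}}\le4\sum_{j\ge M}(2e\omega^2)^j\le7(6\omega^2)^M.$$
The first claim follows from the Cauchy–Schwarz inequality. Under the additional conditions, Jensen's inequality gives $h/\phi\ge\exp\{-\mathrm E|\xi|^2/(2\sigma^2)\}\ge e^{-1}$, which proves the second. ∎

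**Proof of Lemma 5.** We adapt two tools of numerical integration: lattice rules when $d\le m$ (Sloan and Joe (1994)), and sparse grids when $d>m$ (Smolyak (1963)). Put $L_r=\{x\in\mathbb Z^d:\sum_i|x_i|\le r\}$, so that $N_r\le|L_r|\le2^dN_r$. Since $\kappa\ge e$, constants may be absorbed into powers of $\kappa$.

*Case $d\le m$.* Let $M=2m+1$, and let $J$ be the least integer with $J^k>|L_{4M}|$. As $|L_{4M}|\le24^dN_m$, we have $J\le2(24^dN_m)^{1/k}$. Choose $z_1,\dots,z_d\in\{1,\dots,J\}^k$ successively so that
$$\sum_ix_iz_i\ne0\qquad\text{for all }x\in L_{4M}\setminus\{0\}.$$
This is possible because each $x$ whose last nonzero entry is the $i$th excludes at most one value of $z_i$.

Put $\theta(v)=(2\pi z_i\cdot v)_{i\le d}$, $G_0=\cos\theta$ coordinatewise, and $G=G_0/\sqrt d$. Then $|G|\le1$, $\mathrm EG(V)=0$, and (4) holds. Let $\Theta$ be uniform on $[0,2\pi]^d$. By the choice of the $z_i$,
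$$\mathrm ET(\theta(V))=\mathrm ET(\Theta)\tag{11}$$
for every trigonometric polynomial $T$ with frequencies in $L_{4M}$.

Let $D_r(t)=\sum_{x\in L_r}e^{ix\cdot t}$, and consider the de la Vallée Poussin kernel $K=D_MD_{2M}/|L_M|$. Its frequencies lie in $L_{3M}$, its Fourier coefficients equal one on $L_M$, and
$$\mathrm E|K(\Theta)|\le(|L_{2M}|/|L_M|)^{1/2}\le2^d.$$
If $T$ has frequencies in $L_M$, then (11) gives $T(t)=\mathrm E\big[T(\theta(V))K(t-\theta(V))\big]$. Therefore
$$\mathrm E|T(\Theta)|\le2^d\,\mathrm E|T(\theta(V))|.\tag{12}$$

For a univariate polynomial $p$ of degree at most $M$, Markov's polynomial inequality and the trivial bound on Fourier coefficients give
$$\sup_{[-1,1]}|p''|\le M^4\sup_{[-1,1]}|p|\le3M^5\,\mathrm E|p(\cos\Theta_1)|.$$
Applied in each coordinate, this yields $\mathrm E|\Delta q(\cos\Theta)|\le3dM^5\mathrm E|q(\cos\Theta)|$ for $q\in\Pi_M$. The function $q(\cos t)$ has frequencies in $L_M$. Hence (11) and (12) imply
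$$\big|\mathrm E(\Delta^jq)(G_0(V))\big|\le(3dM^5)^j2^d\,\mathrm E|q(G_0(V))|.$$
Passing from $G_0$ to $G$ costs a factor $d^j$, which proves (5).

*Case $d>m$.* Put $\rho=1/\lceil d/m\rceil$, so that $m/(2d)\le\rho\le m/d$. Let $S(x)$ be the set of indices with $x_i\ne0$. For a given set $I$, exactly $2^{|I|}\binom m{|I|}\le3^m$ points of $L_m$ have $S(x)=I$. Thus
$$\sum_{x\in L_m:\ S(x)\supseteq I}\rho^{|S(x)|}\le3^m(1+\rho)^d\rho^{|I|}\le(3e)^m\rho^{|I|}.\tag{13}$$

Form a list in which each $x\in L_m$ appears $\rho^{|S(x)|-m}$ times. By (13) and $N_m\ge(d/m)^m$, its length $N$ satisfies
$$\rho^{-m}\le N\le(3e/\rho)^m\le(6e)^mN_m.$$
Divide $[0,1]^k$ into $J^k$ equal cubes, where $J=\lceil N^{1/k}\rceil$. Assign one cube to each entry of the list, and assign the remaining cubes to $x=0$.

Fix a smooth $b:[0,1]^k\to[0,1]$ that vanishes near the boundary and equals one on $[1/4,3/4]^k$. On a cube assigned to $x$, let $G_0$ be $x$ times the rescaled copy of $b$. Extend $G_0$ periodically and put $G=G_0/m$. Then $|G|\le1$ and (4) holds. The cubes assigned to $x$ have total volume at most $\rho^{|S(x)|}$, and
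$$\mathrm P(G_0(V)=x)\ge4^{-k}(3e)^{-m}\rho^{|S(x)|}.\tag{14}$$

The law of $G(V)$ is invariant under sign changes of the coordinates, so it is centred. Averaging $q$ over these sign changes preserves the left side of (5) and does not increase the right side. We may therefore assume that $q$ is even in each variable and has degree at most $2m$.

Define $e_0=1$ and $e_l(t)=\prod_{i=0}^{l-1}(t^2-i^2)/(2l)!$. For $l\ge1$, we have $e_l(0)=0$ and the central second difference of $e_l$ is $e_{l-1}$. Write
$$q=\sum_{|\alpha|\le m}c_\alpha e_\alpha,\qquad e_\alpha(x)=\prod_ie_{\alpha_i}(x_i),\qquad [q]=\sum_\alpha\rho^{|S(\alpha)|}|c_\alpha|.$$
The coefficient $c_\alpha$ is obtained by taking $\alpha_i$ second differences in each variable $x_i$ and evaluating at zero. It is thus a combination of values $q(x)$ with $x\in L_m$ and $S(x)\subseteq S(\alpha)$, with weights of modulus at most $4^m$. By (13) and (14),
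$$[q]\le(12e)^m\sum_{x\in L_m}\rho^{|S(x)|}|q(x)|\le4^k(36e^2)^m\,\mathrm E|q(G_0(V))|.\tag{15}$$

For complex $t$, we have $|e_l(t)|\le(|t|+l)^{2l}/(2l)!\le e^{|t|+l}$. Cauchy's estimate then gives $|e_l''(t)|\le2e^{|t|+l+1}$. If $x\in L_m$ and $0\le t\le1$, then $|e_\alpha(tx)|\le e^{2m}$, and $e_\alpha(tx)=0$ unless $S(x)\supseteq S(\alpha)$. So (13) and the bound on the volumes give
$$\mathrm E|q(G_0(V))|\le(3e^3)^m[q].\tag{16}$$

Next, $\partial_i^2e_\alpha$ vanishes identically unless $i\in S(\alpha)$, which allows at most $m$ indices. For such $i$, it is bounded by $2e^{2m+1}$ on $L_m$, and it vanishes at $x$ unless $S(x)\supseteq S(\alpha)\setminus\{i\}$. The first inequality of (15), applied to $\Delta q$, and (13) now give
$$[\Delta q]\le(12e)^m\cdot2e\,m\rho^{-1}(3e^3)^m[q]\le4ed\,(36e^4)^m[q].\tag{17}$$
Apply (16) to $\Delta^jq$, then (17) $j$ times, and finally (15). Passing from $G_0$ to $G$ costs a factor $m^{2j}$, and (5) follows. ∎

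**Proof of Theorem 1.** With probability at least $1-(\ln n)/n$, the bound of Lemma 2 holds for all $m\le\ln n$. On this event, the quantity $\tau$ in Lemma 1 satisfies
$$\tau\le C_0C_1R^4d^2(\ln n)^{9/2}n^{-1/(2m)}\le\lambda_m$$
for $n\ge n_0(R)$. Hence $0\le\hat\sigma^2-\sigma^2\le4mw_m(\mu)^2+2\lambda_m$ for each such $m$. Off the event the error is at most one, and $(\ln n)/n\le\lambda_m$. ∎

**Proof of Theorem 2.** For the upper bound, take $m=\lfloor m_n/(10+4d)\rfloor$. Then $\lambda_m\le d^2(\ln n)^{-2d}$. Since $N_m\ge m^d/d!$, Lemma 3 gives $mw_m(\mu)^2\le Cm^{1-2d/s}$. Now apply Theorem 1.

For the lower bound we use Gaussian quadrature, as Wu and Yang (2020) do on the line. Put $m=\lceil m_n\rceil$ and $\delta=m^{1-2d/s}/(16d)$. The $m$-point Gauss–Hermite law is supported in $[-2\sqrt m,2\sqrt m]$ and shares all moments of order less than $2m$ with $\mathrm N(0,1)$. Let $\xi/\sqrt\delta$ have independent coordinates with this law, and let $\mu_1$ be the law of $\xi$.

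We check that $\mu_1\in\mathcal F(s)$. Its support consists of $m^d$ points in a centred cube of diameter $m^{1-d/s}\le1$, so the covering condition is trivial for $N\ge m^d$. For $N<m^d$, divide the cube into $\lfloor N^{1/d}\rfloor^d$ equal cubes. Each lies in a ball of radius $m^{1-d/s}N^{-1/d}\le N^{-1/s}$.

Compare $\mu_1$ and variance $1/2$ with the point mass at zero and variance $1/2+\delta$. Lemma 4 applies with $\xi'\sim\mathrm N(0,\delta I)$, $M=2m$ and $\omega^2=2d\delta\le1/(8m)$. It gives $\chi^2\le20m^{-2m}=n^{-2+o(1)}$. Hence $r_{n,d}\ge\delta/4$ for large $n$. ∎

**Proof of Theorem 3.** *Lower bounds.* The two signal laws just used are at $W_1$-distance $\mathrm E|\xi|$. The second and fourth moments of a coordinate of $\xi$ are $\delta$ and $3\delta^2$, so Hölder's inequality gives $\mathrm E|\xi|\ge(\delta/3)^{1/2}$. This proves a lower bound of order $m_n^{1/2-d/s}$ for unknown variance.

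Now let $\sigma^2=1/2$ be known. Put $Q=\lceil2m_n\rceil$, and let $I$ be uniform on $\{0,\dots,Q-1\}$. On the first coordinate axis, consider the laws of
$$\tfrac14\cos(2\pi I/Q)\qquad\text{and}\qquad\tfrac14\cos\big(\pi(2I+1)/Q\big).$$
Both are centred and belong to $\mathcal F(s)$, and their moments of order less than $Q$ agree. Lemma 4 with $\omega^2=1/(16Q)$ gives $\chi^2\le20Q^{-Q}=n^{-2+o(1)}$.

The atoms of the first law with $|\cos(2\pi I/Q)|\le2^{-1/2}$ have total mass at least $1/3$ for large $Q$. Each is at distance at least $c/Q$ from the support of the second law. This proves a lower bound of order $m_n^{-1}$.

*Upper bounds.* Put $m=\lfloor m_n/(8d+8)\rfloor$. Call $(\nu,v)$ feasible if $\nu$ is a law on $\{|x|\le R\}$, $v\in[0,1]$, and
$$\max_{|\alpha|\le2m}|\nu(P_vx^\alpha)-A_n(x^\alpha)|\le n^{-1/4}.$$
The feasible set is compact. Select measurably a feasible pair $(\hat\mu,\tilde v)$ with the largest $\tilde v$. This follows the one-sided approach of Donoho (1988); compare Nguyen et al. (2026). If $\sigma^2$ is known, require $\tilde v=\sigma^2$ instead. If there is no such pair, let $\hat\mu$ be the point mass at zero.

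By Lemma 2, for large $n$ the true pair is feasible with probability at least $1-1/n$. Since $W_1\le2R$, it suffices to work on this event. There $\delta=\tilde v-\sigma^2\ge0$. The measure $A=\hat\mu*\mathrm N(0,\tilde vI)$ satisfies $v_m(A)\ge\tilde v$ and $\zeta_m(A)\le2n^{-1/4}$. Lemmas 1 and 3, and (8), give
$$\delta\le Cm^{1-2d/s}\le C/m,\qquad|\hat\mu(P_\delta q)-\mu(q)|\le2(6m)^mn^{-1/4}\|q\|\quad(q\in\Pi_m).\tag{18}$$

Choose a constant $b\ge2R$ so large that (18) implies $8(\delta dm)^{1/2}\le b$. Let $f$ be 1-Lipschitz with $f(0)=0$. Jackson's theorem (see Timan (1963)) provides $q\in\Pi_m$ with $|f-q|\le C/m$ on $[-b,b]^d$. In particular, $q$ is bounded by a constant on that cube. Expansion in products of Chebyshev polynomials gives $\|q\|\le C^m$. The second bound in (18) is therefore $O(1/m)$.

Chebyshev's growth inequality on lines through the origin gives $|q(y)|+|f(y)|\le C(2|y|/b)^m$ for $|y|>b$. If $|x|\le R$ and $y=x+\sqrt\delta Z$ has $|y|>b$, then $|y|\le2\sqrt\delta|Z|$. Since $\mathrm E|Z|^m\le(dm)^{m/2}$,
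$$|P_\delta q(x)-f(x)|\le\sqrt{d\delta}+C/m+C\,\mathrm E(4\sqrt\delta|Z|/b)^m\le\sqrt{d\delta}+C/m+C2^{-m}.$$
Thus $|\hat\mu(f)-\mu(f)|\le C(m^{-1}+\sqrt\delta)$ uniformly in $f$. The Kantorovich–Rubinstein duality and (18) finish the proof; for known variance, $\delta=0$. ∎

**Proof of Theorem 4.** The upper bound in (6) follows from Theorem 1 and Lemma 3. For the lower bound it suffices to treat $\mathcal H_0(k,\beta)$, because $\mathcal H_0(1,1/s)\subseteq\mathcal F(s)$.

*Step 1: a change of density imitates additional noise.* Take $G$ from Lemma 5 and put
$$Q=\lceil5\ln n\rceil,\qquad F=Q\kappa^{C_2}N_m^{1/k},\qquad\varepsilon=c_1\min\{F^{-\beta},n^{-1/(4m)}\},\qquad\delta=\frac{\varepsilon^2}{2\kappa^{C_2}},$$
where $c_1>0$ is a small constant depending on $k$ and $\beta$. For $q\in\Pi_{2m+1}$, the series for $P_\delta$ and (5) give
$$\big|\mathrm E(P_\delta q-q)(\varepsilon G(V))\big|\le(e^{1/4}-1)\,\mathrm E|q(\varepsilon G(V))|.$$
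Hence $q\circ(\varepsilon G)\mapsto\mathrm E(P_\delta q-q)(\varepsilon G(V))$ is a well-defined linear functional on a subspace of $L_1([0,1]^k)$, of norm at most $1/2$. By the Hahn–Banach theorem, it is represented by a function $\psi$ with $|\psi|\le1/2$. Taking $q=1$ shows that $\int\psi=0$.

Let $V'$ have density $1+\psi$, and let $Z'$ be an independent standard normal vector. Then
$$\xi=\varepsilon G(V')\qquad\text{and}\qquad\xi'=\varepsilon G(V)+\sqrt\delta Z'$$
are centred and have the same moments of order less than $2m+2$. Since $d\delta\le\varepsilon^2$, Lemma 4 applies with $\omega=2\varepsilon$ and $\sigma^2=1/2$. For small $c_1$ it gives
$$\chi^2\le20(24\varepsilon^2)^{2m+2}\le1/(8n).\tag{19}$$

*Step 2: placing the two laws on a torus.* Define
$$g_0(u)=c_0(\cos2\pi u_1,\sin2\pi u_1,\dots,\cos2\pi u_k,\sin2\pi u_k,0,\dots,0),\qquad g(u)=g_0(u)+\varepsilon G(Qu).$$
By (4), the derivatives of $g-g_0$ of order $j\le\lceil\beta\rceil$ are bounded by $C\varepsilon F^j$. For $l=\lceil\beta\rceil-1$, the increments of its derivatives of order $l$ are therefore at most
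$$C\varepsilon F^l\min\{1,F|u-u'|\}\le Cc_1|u-u'|^{\beta-l}.$$
Choose first $c_0$ and then $c_1$ small, depending only on $k$ and $\beta$. Then $|g_0|\le1/4$ and $g$ satisfies (2). If $\beta\ge2$, the map $g$ is moreover a bi-Lipschitz embedding of the flat torus with bounded second derivatives, uniformly in $n$ and $d$. This justifies the remark after the theorem.

Let $I$ be uniform on $\{0,\dots,Q-1\}^k$, independently of everything else. Put $U=(I+V)/Q$ and $U'=(I+V')/Q$. Their densities take values in $[1/2,3/2]$. Our two hypotheses are
$$X=g(U'),\ \ \sigma^2=\tfrac12,\qquad\text{and}\qquad X=g(U),\ \ \sigma^2=\tfrac12+\delta.$$

Let $U^*$ be an independent uniform vector in $[0,1]^k$. For every fixed $v$, the vectors $g_0((I+v)/Q)$ and $g_0(U^*)$ have the same moments of order less than $Q$. Indeed, averaging over the shifted grid annihilates each nonzero frequency whose entries are less than $Q$ in modulus. After adding the normal error, Lemma 4 with $\omega=1/4$ bounds the $L_1$-distance between the resulting densities by $\{7(3/8)^Q\}^{1/2}\le3n^{-2}$.

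By periodicity, $G(QU')=G(V')$ and $G(QU)=G(V)$. Conditioning on $V'$ and on $V$, we see that the two laws of $Y_1$ are within total variation $3n^{-2}$ of the laws of
$$g_0(U^*)+\xi+Z/\sqrt2\qquad\text{and}\qquad g_0(U^*)+\xi'+Z/\sqrt2,$$
respectively. Adding the independent vector $g_0(U^*)$ cannot increase total variation. By (19), the two laws of the sample are thus within total variation $1/4+6/n\le1/2$. It follows that $r_{n,d}\ge\delta/4$. Since $\beta/k=1/s$ and $m\le\ln n$, this is the lower bound in (6).

*Step 3: the four regimes.* By (6), the logarithm of either inverse risk lies between
$$\min\Big\{\frac2s\ln N_m,\frac{\ln n}{2m}\Big\}-C\ln(d\ln n)\quad\text{and}\quad\max\Big\{\frac2s\ln N_m,\frac{\ln n}{2m}\Big\}+C\ln(d\ln n)+C\min(d,m).$$
We use $\ln N_m\sim d\ln(m/d)$ when $m/d\to\infty$, and $\ln N_m\sim m\ln(d/m)$ when $d/m\to\infty$.

In (a), put $t=(\ln n)/d^2$ and $m=\lceil sdt/(4\ln t)\rceil$. Both principal terms are asymptotic to $(2d/s)\ln t$. The remainders are of smaller order, because $\ln\ln n=\ln t+2\ln d$.

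In (b), take $m=d$. Both principal terms, and also $\min(d,m)$, have order $(\ln n)^{1/2}$.

In (c), put $t=d^2/\ln n$ and $m=\lceil\{s\ln n/(2\ln t)\}^{1/2}\rceil$. Then $m\to\infty$ and $\ln(d/m)\sim\frac12\ln t$. Both principal terms are asymptotic to $\{\ln n\,\ln t/(2s)\}^{1/2}$. The remainders are of smaller order, because $t\to\infty$ and $\ln t=o(\ln n)$.

In (d), take $m=\lceil\frac12(s/a)^{1/2}\rceil$. After division by $\ln n$, the principal terms tend to $2ma/s$ and $1/(2m)$. Both numbers are within $2a/s$ of $(a/s)^{1/2}$. The remainders contribute $Ca+o(1)$.

Finally, each class is preserved by coordinate projections, so $r_{n,d}$ is nonincreasing in $d$. If $\liminf\ln d_n/\ln n>0$, apply (d) to the first $\lfloor n^a\rfloor$ coordinates, with $a$ so small that $(a/s)^{1/2}$ exceeds the $O(a)$ term. This gives a polynomial rate. Otherwise, for every $a\in(0,1]$ we have $r_{n,d_n}\ge r_{n,\lfloor n^a\rfloor}$ for infinitely many $n$. The exponent in (d) tends to zero with $a$, so no polynomial rate is possible. ∎
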